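# Composing Privacy at Risk: Optimal Guarantees and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon_0$-differentially private mechanism may keep its privacy loss below a smaller level $\epsilon$, except with a risk $\gamma$. Dandekar, Basu and Bressan call this *privacy at risk* and give an upper bound on its composition under independent evaluations.

We determine the optimal composition theorem, for adaptive evaluations. Three explicit mechanisms generate the worst case, and the exact guarantee for $n$ evaluations takes $O(n^3)$ arithmetic operations to compute. When a risk is specified at every level, we find the exact Rényi guarantee of every order, and the optimal $\delta$ up to constant factors. The extremal mechanism changes at Rényi order two. This creates an interval of privacy levels in which adaptivity increases $\delta$ by a factor of order $\sqrt n$.

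We also show that no accountant based on a dominating pair attains our guarantee. At a fixed privacy budget, optimal composition can permit $2-o(1)$ times as many evaluations as the best such accountant. When the risk includes the randomness of the data, the optimal cost per evaluation is an expected shortfall.

## 1. Introduction

Dandekar et al. (2020) refine differential privacy by attaching a risk to a privacy level. An $\epsilon_0$-differentially private mechanism has $(\epsilon,\gamma)$-privacy at risk if the absolute value of its privacy loss exceeds $\epsilon$ with probability at most $\gamma$. A data steward who holds such a certificate needs to know what it implies after $n$ evaluations. For independent evaluations, their composition theorem gives $(\epsilon',\delta)$-differential privacy with

$$\epsilon'=\epsilon_0\sqrt{2n\ln(1/\delta)}+n\left[\gamma\epsilon_0(e^{\epsilon_0}-1)+(1-\gamma)\epsilon(e^{\epsilon}-1)\right].\tag{1}$$

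Here $\gamma$ is the risk, as in their Definition 6. Their Theorem 9 uses the same letter for the complementary probability.

Later work gives the steward a stronger tool. She can convert the certificate into all the approximate differential privacy constraints that it implies. She can then compose these constraints exactly through a dominating pair of distributions (Dong et al., 2022; Zhu et al., 2022; Cadir et al., 2026a,b). The conversion loses information, because no single mechanism with the certificate makes all the constraints tight.

We compose the certificate itself. Firstly, we give the exact optimal guarantee for every $n$, $\epsilon_0$, $\epsilon$ and $\gamma$ (Theorem 6). Secondly, we allow a risk at every level and prove that two mechanisms are extremal for two large families of divergences (Theorem 8). This yields a closed form that improves Equation 1. Thirdly, we find the sharp behaviour over many evaluations, including the cost of adaptivity (Theorem 11). We also treat the data-generation distribution, which Dandekar et al. leave as future work (Theorem 12).

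Finally, we prove that the improvement over every dominating pair is linear in $n$, and that it can asymptotically double the number of evaluations that fit in a budget (Theorem 13).

## 2. Background

We write $x\sim y$ for neighbouring datasets. For a pair $(P,Q)$ of mutually absolutely continuous distributions, the *privacy loss* is $L=\ln(dP/dQ)$. We put

$$D_f(P\|Q)=\mathbb E_Qf(e^L),\qquad H_t(P,Q)=\sup_Z\,[P(Z)-e^tQ(Z)]=\mathbb E_P(1-e^{t-L})_+ .$$

Thus $H_t=D_f$ for $f(\lambda)=(\lambda-e^t)_+$.

**Definition 1 [Differential Privacy (Dwork and Roth, 2014).]** A mechanism $\mathcal M$ is $(t,\delta)$-differentially private if $H_t(\mathcal M(x),\mathcal M(y))\le\delta$ for all $x\sim y$.

**Definition 2 [Risk Profile.]** Let $R$ be a random variable with values in $[0,\epsilon_0]$. A pair $(P,Q)$ has *profile* $R$ if, for all $r\ge0$,

$$P(|L|>r)\le\mathbb P(R>r)\quad\text{and}\quad Q(|L|>r)\le\mathbb P(R>r).$$

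A mechanism has profile $R$ if $(\mathcal M(x),\mathcal M(y))$ does for all $x\sim y$. The profile is *non-degenerate* if $R$ is not supported on a set of the form $\{0,r\}$.

For a mechanism, the second inequality is the first with $x$ and $y$ exchanged. The class in Equation 1 is given by the *two-level profile*, in which $R=\epsilon_0$ with probability $\gamma$ and $R=\epsilon$ otherwise. It is non-degenerate when $0<\epsilon<\epsilon_0$ and $0<\gamma<1$. As in the composition proof of Dandekar et al., the datasets are fixed and the probability is over the noise. Section 4.2 treats random datasets.

**Definition 3 [Optimal Composition.]** Fix profiles $R_1,\dots,R_n$. In an adaptive composition, the $i$th mechanism is chosen as a function of the earlier outputs and has profile $R_i$. Let $\delta_n(t)$ be the supremum of $H_t$ between the laws of the transcript, over all adaptive compositions and all $x\sim y$. Let $\delta_n^{\mathrm{na}}(t)$ be the supremum over mechanisms that are fixed in advance and use independent noise.

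Every bounded random variable $W$ with $\mathbb Ee^{-W}=1$ is a privacy loss: let $P$ be its law and put $Q(dw)=e^{-w}P(dw)$. We write $D_f[W]=\mathbb E[e^{-W}f(e^W)]$ and $H_t[W]$ for the divergences of this pair. If the pair has profile $R$, so does the mechanism that samples from $P$ on $x$ and from $Q$ on every other dataset. We can therefore specify mechanisms by their losses.

## 3. Optimal Composition: Three Extremal Mechanisms

Write $R=\rho(U)$, where $\rho$ is the quantile function of $R$ and $U$ is uniform on $(0,1)$.

**Definition 4 [Extremal Losses.]**

- The *balanced loss* $X$ equals $R$ with conditional probability $e^R/(1+e^R)$, and $-R$ otherwise.
- The *skewed loss* $Y$ equals $R$ if $U>u_*$, and $-R$ otherwise. Here $u_*\in(0,1)$ is chosen so that $\mathbb Ee^{-Y}=1$. We put $r_*=\rho(u_*)$.
- The *reversed loss* $Y'$ is obtained by exchanging the two distributions in the pair of $Y$.

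The threshold $u_*$ exists because $\mathbb Ee^{-Y}$ moves continuously from $\mathbb Ee^{-R}$ to $\mathbb Ee^{R}$ as the threshold moves from $0$ to $1$. The balanced mechanism publishes $R$ and runs randomised response at level $R$. The skewed mechanism gives a positive sign to the largest losses.

**Lemma 5.** *The pairs of $X$, $Y$ and $Y'$ have profile $R$.*

**Proof.** Since $\mathbb E[e^{-X}\mid R]=1$, the variable $|X|$ has the law of $R$ under both distributions. For $Y$, the first inequality of Definition 2 is an equality. The variable $e^{-Y}-1$ has mean zero, is non-negative for $U\le u_*$ and is non-positive for $U>u_*$. Hence $\mathbb E[e^{-Y}-1;\,U>u]\le0$ for every $u$. Up to a null set, $\{R>r\}$ has the form $\{U>u\}$, which gives the second inequality. Definition 2 is symmetric, which covers $Y'$. ∎

The proof of Equation 1 simulates each mechanism by a mixture of an $\epsilon$-private and an $\epsilon_0$-private mechanism. This is not always possible. For $\epsilon_0=\ln3$, $\epsilon=\ln2$ and $\gamma=3/5$, the loss $Y$ equals $\ln3$ with probability $3/5$ and $-\ln2$ otherwise. Thus $H_{\ln2}[Y]=1/5$, whereas every such mixture has $H_{\ln 2}\le\frac35\cdot\frac14=\frac3{20}$.

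We use chords instead. For a function $f$ on $(0,\infty)$ and $r>0$, let

$$\ell_r(\lambda)=A(r)\lambda+B(r)$$

be the line that agrees with $f$ at $e^{-r}$ and $e^r$.

### 3.1 Composition theorem

**Theorem 6.** *Let $0<\epsilon<\epsilon_0$ and $0\le\gamma\le1$. For $\epsilon_0$-differentially private mechanisms with $(\epsilon,\gamma)$-privacy at risk, the optimal guarantee under $n$-fold adaptive composition is given, for all real $t$, by*

$$\delta_0(t)=(1-e^t)_+,\qquad\delta_n(t)=\max_{W\in\{X,Y,Y'\}}\mathbb E\,\delta_{n-1}(t-W).\tag{2}$$

*The value $\delta_n(t)$ is attained, and it can be computed with $O(n^3)$ arithmetic operations.*

**Proof.** We first show that, for every convex $f$, one of $X,Y,Y'$ maximises $D_f$ among the pairs with the two-level profile.

Put $p=P(|L|>\epsilon)$ and $q=Q(|L|>\epsilon)$, and write $\ell_{\epsilon_0}(\lambda)-\ell_\epsilon(\lambda)=a\lambda+b$. By convexity, $a\lambda+b\ge0$ at $\lambda=e^{\pm\epsilon}$, and hence at $\lambda=1$. Bound $f(e^L)$ by $\ell_\epsilon(e^L)$ when $|L|\le\epsilon$, and by $\ell_{\epsilon_0}(e^L)$ otherwise. This gives

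$$D_f(P\|Q)\le\ell_\epsilon(1)+ap+bq,$$

with equality for $X$, $Y$ and $Y'$.

The bounds on $L$ give $q\ge e^{-\epsilon_0}p$ and $1-q\le e^\epsilon(1-p)$, and the same inequalities with $p$ and $q$ exchanged. Therefore

$$p,q\le\gamma,\quad q\ge\varphi(p),\quad p\ge\varphi(q),\qquad\text{where }\varphi(p)=\max\{e^{-\epsilon_0}p,\ 1-e^\epsilon(1-p)\}.$$

The loss $X$ has $(p,q)=(\gamma,\gamma)$. For $Y$, either every loss of size $\epsilon_0$ is positive or every loss of size $\epsilon$ is negative. So one of the two lower bounds on $q$ is tight, and $(p,q)=(\gamma,\varphi(\gamma))$. For $Y'$ the coordinates are exchanged.

If $a,b\ge0$, then $X$ is optimal. If $b<0$, then $ap+bq\le ap+b\varphi(p)$. The right side is piecewise linear in $p$, with slopes

$$a+be^{-\epsilon_0}\ge a+b\ge0\qquad\text{and}\qquad a+be^\epsilon=e^\epsilon(ae^{-\epsilon}+b)\ge0 .$$

It is largest at $p=\gamma$, so $Y$ is optimal. If $a<0$, the symmetric argument shows that $Y'$ is optimal.

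Now let $d_n$ be the solution of the recursion. The function $\lambda\mapsto\lambda d_n(t-\ln\lambda)$ is convex for every $t$. Indeed, it equals $(\lambda-e^t)_+$ for $n=0$, and averages and maxima preserve convexity.

Suppose that $\delta_{n-1}=d_{n-1}$. Conditioning on the first output, whose loss is $L_1$, bounds $H_t$ of an $n$-fold composition by $\mathbb E_Pd_{n-1}(t-L_1)$. This is $D_f$ of the first pair, for the convex function $f(\lambda)=\lambda d_{n-1}(t-\ln\lambda)$. It is therefore at most $d_n(t)$. Choosing a maximiser of Equation 2 in every round gives equality.

Each level of the recursion needs only the $O(n^2)$ arguments $t-i\epsilon_0-j\epsilon$ with $|i|+|j|\le n$. ∎

For $\gamma\in\{0,1\}$, all three losses are that of randomised response. We then recover the optimal composition theorem of Kairouz et al. (2015) for pure differential privacy.

### 3.2 Arbitrary risk profiles

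Consider convex functions $f$ on $(0,\infty)$ whose derivative is locally absolutely continuous. We define two cones of such functions:

- $\mathcal F_X$: the function $f''$ is non-increasing and $\lambda^3f''(\lambda)$ is non-decreasing.
- $\mathcal F_Y$: the function $f''$ is non-decreasing.

The first cone contains $\lambda\ln\lambda$ and $\lambda^\alpha$ for $1\le\alpha\le2$. The second contains $\lambda^\alpha$ for $\alpha\ge2$.

**Lemma 7.** *Let $(P,Q)$ have profile $R$.*

1. *If $f\in\mathcal F_X$, then $A$ and $B$ are non-decreasing and $D_f(P\|Q)\le D_f[X]$.*
2. *If $f\in\mathcal F_Y$, then $D_f(P\|Q)\le D_f[Y]$.*
3. *If $R$ is non-degenerate and $f$ is any smooth function with $f''$ strictly increasing, then $D_f[Y]>D_f[X]$.*

**Proof.** Let $\ell_0$ be the tangent to $f$ at $1$, so that $A$ and $B$ are continuous at $0$. Since $f(e^L)=\ell_{|L|}(e^L)$, we have

$$D_f(P\|Q)=\mathbb E_PA(|L|)+\mathbb E_QB(|L|).\tag{3}$$

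Put $z=e^r$ and $w=z-1/z$. Differentiating $\ell_r(e^{\pm r})=f(e^{\pm r})$ in $r$ gives

$$\begin{aligned}A'+e^{-r}B'&=f'(z)-A=\frac1w\int_{1/z}^z(\lambda-1/z)f''(\lambda)\,d\lambda,\\ A'+e^{r}B'&=A-f'(1/z)=\frac1w\int_{1/z}^z(z-\lambda)f''(\lambda)\,d\lambda.\end{aligned}\tag{4}$$

Solving these equations, we obtain

$$w^2B'=\int_{1/z}^z(z+1/z-2\lambda)f''(\lambda)\,d\lambda,\qquad w^2A'=\int_{1/z}^z\frac{(z+1/z)\lambda-2}{\lambda^3}\cdot\lambda^3f''(\lambda)\,d\lambda .$$

The kernel $z+1/z-2\lambda$ has integral zero and changes sign once, from positive to negative. Thus $B'\ge0$ if $f''$ is non-increasing, $B'\le0$ if $f''$ is non-decreasing, and $B'<0$ if $f''$ is strictly increasing. The kernel $((z+1/z)\lambda-2)/\lambda^3$ has integral zero and changes sign once, from negative to positive. Thus $A'\ge0$ if $\lambda^3f''$ is non-decreasing.

*Part 1.* Both $A$ and $B$ are non-decreasing. By Definition 2, the right side of Equation 3 is at most $\mathbb EA(R)+\mathbb EB(R)=D_f[X]$.

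*Part 2.* Now $B$ is non-increasing. Put $c=B(r_*)$ and $G(v)=e^{-v}(f(e^v)-c)$. Then

$$D_f(P\|Q)=c+\mathbb E_PG(L),\qquad G(\pm r)=A(r)+e^{\mp r}(B(r)-c).$$

The continuous function $J(r)=\max\{G(r),G(-r)\}$ equals $G(-r)$ for $r\le r_*$ and $G(r)$ for $r\ge r_*$. Its derivatives on these two ranges are

$$(A'+e^rB')+e^r(B-c)\qquad\text{and}\qquad(A'+e^{-r}B')+e^{-r}(c-B).$$

Both are non-negative, by Equation 4 and $f''\ge0$. Hence

$$\mathbb E_PG(L)\le\mathbb E_PJ(|L|)\le\mathbb EJ(R)=\mathbb EG(Y).$$

*Part 3.* Equation 3 and $\mathbb Ee^{-Y}=1$ give

$$D_f[Y]-D_f[X]=\mathbb E\left[(e^{-Y}-1)(B(R)-B(r_*))\right].$$

Since $B$ is strictly decreasing, the integrand is non-negative, and it is positive whenever $R\notin\{0,r_*\}$. ∎

For profiles $R_1,\dots,R_n$, let $S=\sum_iX_i$ and $T=\sum_iY_i$ be the sums of independent balanced and skewed losses, respectively.

**Theorem 8.** *The transcript laws $(P,Q)$ of every adaptive composition satisfy*

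$$D_f(P\|Q)\le D_f[S]\quad(f\in\mathcal F_X),\qquad D_f(P\|Q)\le D_f[T]\quad(f\in\mathcal F_Y).$$

*Both bounds are attained by non-adaptive compositions.*

**Proof.** Each cone is closed under the rescaling $f\mapsto f(\lambda\,\cdot)$ and under positive mixtures. So if $f\in\mathcal F_X$, then $g(\lambda)=\mathbb E[e^{-X_n}f(\lambda e^{X_n})]$ also lies in $\mathcal F_X$.

Condition on the first $n-1$ outputs, and let $\lambda$ be their likelihood ratio. Lemma 7, applied to $f(\lambda\,\cdot)$, bounds the conditional $Q$-expectation of $f(e^L)$ by $g(\lambda)$. By induction,

$$D_f(P\|Q)\le D_g[X_1+\dots+X_{n-1}]=D_f[S].$$

The proof for $\mathcal F_Y$ is the same. Independent balanced, or skewed, mechanisms give equality. ∎

**Corollary 9.** *Put $\mu_i=\mathbb E[R_i\tanh(R_i/2)]$ and $V=\sum_i\mathbb ER_i^2$.*

1. *The largest Rényi divergence of order $\alpha$ of an adaptive composition is $\frac1{\alpha-1}\ln\mathbb Ee^{(\alpha-1)S}$ for $1<\alpha\le2$, and $\frac1{\alpha-1}\ln\mathbb Ee^{(\alpha-1)T}$ for $\alpha\ge2$. The largest Kullback–Leibler divergence is $\sum_i\mu_i$.*
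2. $0\le\delta_n(t)-H_t[S]\le\frac13\mathbb E\min\{e^{S-t},e^{2(t-S)}\}$.
3. $\delta_n(t)\le\frac12\mathbb E[e^{T-t};\,T>t-\ln2]$.
4. *For $0<\delta<1$, every adaptive composition is $(\epsilon',\delta)$-differentially private with*

$$\epsilon'=\sum_i\mu_i+\min\left\{\epsilon_0\sqrt{2n\ln(1/\delta)},\ \sqrt{2V\ln(1/\delta)}+\frac{\epsilon_0}3\ln(1/\delta)\right\}.\tag{5}$$

**Proof.** Part 1 is Theorem 8 for $\lambda^\alpha$ and $\lambda\ln\lambda$.

For Parts 2 and 3, put

$$f_1(\lambda)=(\lambda-1)_++\tfrac13\min\{\lambda^2,1/\lambda\},\qquad f_2(\lambda)=\tfrac12\left(\lambda-\tfrac12\right)_+^2 .$$

Both functions are continuously differentiable and dominate $(\lambda-1)_+$. We have $f_1''=\frac23\min\{1,\lambda^{-3}\}$, so $f_1\in\mathcal F_X$. Also $f_2\in\mathcal F_Y$ and $f_2(\lambda)\le\frac12\lambda^2\mathbf 1\{\lambda>\frac12\}$. Apply Theorem 8 to $e^tf_j(\lambda e^{-t})$. The lower bound in Part 2 holds because $S$ is the loss of a composition.

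For Part 4, the $i$th loss has conditional mean at most $\mu_i$ under $P$, by Lemma 7. Its conditional second moment is at most $\mathbb ER_i^2$. Hoeffding's lemma and the inequality $e^u\le1+u+u^2/(2(1-|u|/3))$ for $|u|<3$ give, respectively,

$$\ln\mathbb E_Pe^{\theta(L-\sum\mu_i)}\le\frac{n\epsilon_0^2\theta^2}2\quad(\theta>0),\qquad \ln\mathbb E_Pe^{\theta(L-\sum\mu_i)}\le\frac{V\theta^2}{2(1-\theta\epsilon_0/3)}\quad\left(0<\theta<\tfrac3{\epsilon_0}\right).$$

If $\ln\mathbb Ee^{\theta W}\le v\theta^2/(2(1-c\theta))$ for $0<\theta<1/c$, then $\mathbb P(W>\sqrt{2vu}+cu)\le e^{-u}$ (Boucheron et al., 2013, Section 2.4). The claim follows from $H_t(P,Q)\le P(L>t)$. ∎

Since $r\tanh(r/2)<r^2/2$ for $r>0$, Equation 5 is strictly smaller than Equation 1. This remains true if $r(e^r-1)$ in Equation 1 is replaced by $r^2/2$, as we recall it is in the journal version of that paper. Equation 5 also lets the risk reduce the square-root term.

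## 4. Privacy Level after Many Evaluations

We study two cases. In the first, the risk refers to the noise alone. In the second, it also refers to the data.

### 4.1 The Case of Explicit Randomness

Let all evaluations have the same profile $R$, not identically zero. Put $\mu=\mathbb E[R\tanh(R/2)]$ and $\sigma^2=\mathbb ER^2-\mu^2$, and let $\Phi$ be the standard normal distribution function. We begin with a fixed $\delta$. The proof is in Appendix A.

**Theorem 10.**

1. *Fix $R$ and $\delta\in(0,1)$. The smallest $t$ with $\delta_n(t)\le\delta$ is $n\mu+\sigma\sqrt n\,\Phi^{-1}(1-\delta)+O(1)$.*
2. *Let $R$ vary so that $\epsilon_0\to0$ and $2n\mu\to V\in(0,\infty)$. Then $\delta_n(t)\to\mathbb E(1-e^{t-N_V})_+$, where $N_V$ is normal with mean $V/2$ and variance $V$.*

In these limits the balanced mechanism determines the answer. For exponentially small $\delta$, the skewed mechanism matters too. Let $R$ be non-degenerate, with essential supremum $r_{\max}$. For $\theta\ge0$, put

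$$K_X(\theta)=\ln\mathbb Ee^{\theta X},\qquad K_Y(\theta)=\ln\mathbb Ee^{\theta Y},\qquad K=\max\{K_X,K_Y\}.$$

By Lemma 7, $K=K_X$ on $[0,1]$ and $K=K_Y$ on $[1,\infty)$. Part 3 of that lemma, applied to $\lambda^2\ln\lambda$, gives

$$s_-:=K_X'(1)<K_Y'(1)=:s_+ .$$

So $K$ is strictly convex and has a corner at $\theta=1$, which corresponds to Rényi order two. For $\mu\le s<r_{\max}$, let $\theta(s)$ maximise $\theta s-K(\theta)$ over $\theta\ge0$, and let $I(s)$ be the maximum. We have $\theta(s)=1$ exactly when $s\in[s_-,s_+]$.

**Theorem 11.** *Fix a non-degenerate profile $R$ and $\bar s\in(\mu,r_{\max})$. For all $n\ge1$ and $s\in[\mu,\bar s]$, with $\theta=\theta(s)$,*

$$\delta_n(ns)\asymp\frac{e^{-nI(s)}}{1+\sqrt n\,\min\{\theta,|\theta-1|\}},\qquad\delta_n^{\mathrm{na}}(ns)\asymp\frac{e^{-nI(s)}}{1+\sqrt n\,\theta}.$$

*Here $\asymp$ means that the ratio lies between positive constants that depend only on $R$ and $\bar s$.*

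The proof is in Appendix B. For a fixed $s$ outside $[s_-,s_+]$, adaptivity costs at most a constant factor in $\delta$. Inside this interval it costs a factor of order $\sqrt n$. The two mechanisms tie at order two, so an adversary can switch between them to steer the total loss to just above the threshold.

### 4.2 The Case of Explicit and Implicit Randomness

Now let the neighbouring pair $\omega=(x,y)$ be drawn once, from a law that is invariant under exchanging $x$ and $y$. An $\epsilon_0$-differentially private mechanism has *average profile* $R$ if $\mathbb P(|L|>r)\le\mathbb P(R>r)$ for all $r$. The first probability is over both $\omega$ and the output on $x$. We compose $n$ such mechanisms, fixed in advance and with independent noise, on the same pair.

Define the expected shortfall

$$\mathrm{ES}_\delta=\frac1\delta\int_{1-\delta}^1\rho(u)\tanh(\rho(u)/2)\,du .$$

**Theorem 12.** *For all $\delta,\eta\in(0,1)$, the total loss satisfies*

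$$\mathbb P\left(|L|>n\,\mathrm{ES}_\delta+\epsilon_0\sqrt{2n\ln(2/\eta)}\right)\le\delta+\eta .$$

*Let $\bar\epsilon_n(\delta)$ be the infimum of the levels $t$ for which $\mathbb P(|L|>t)\le\delta$ holds for all such laws and mechanisms. Then $\bar\epsilon_n(\delta)/n\to\mathrm{ES}_\delta$.*

The proof is in Appendix C. A risk that comes from fresh noise is charged at the mean $\mu$, whereas a risk that may come from the data is charged at the expected shortfall. For the two-level profile and $\delta\le\gamma$, we have $\mathrm{ES}_\delta=\epsilon_0\tanh(\epsilon_0/2)$. An average certificate then gives no first-order gain over $\epsilon_0$-differential privacy.

## 5. Saving Privacy Budget

### 5.1 Cost of a Dominating Pair

A pair $(P^*,Q^*)$ *dominates* the profile $R$ if $H_t(P^*,Q^*)\ge\delta_1(t)$ for all real $t$. After $n$ evaluations it certifies the guarantee $H_t((P^*)^{\otimes n},(Q^*)^{\otimes n})$. Exact composition of the approximate differential privacy constraints, or of any trade-off function, implied by the profile has this form.

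**Theorem 13.**

1. *For every non-degenerate $R$, there is $\mu_{\mathrm{dom}}>\mu$ with the following property. At any fixed $\delta\in(0,1)$, the privacy level certified by any dominating pair is at least $n\mu_{\mathrm{dom}}-o(n)$.*
2. *For the two-level profile with $\gamma=(e^\epsilon-1)/(e^\epsilon-e^{-\epsilon_0})$, we have $\mu_{\mathrm{dom}}\ge\gamma\epsilon_0(1-e^{-\epsilon_0})$.*
3. *In Part 2, let $\epsilon_0\to0$ and $\epsilon/\epsilon_0\to0$. Fix a budget $\epsilon'>0$, $\delta\in(0,1)$. Then Theorem 6 permits at least $2-o(1)$ times as many evaluations as any dominating pair.*

**Proof.** We use two facts from Zhu et al. (2022). The pointwise supremum of a family of curves $t\mapsto H_t$ is the curve of some pair, and domination is preserved under products. It therefore suffices to consider the pair whose curve is $\delta_1$. Its loss $W$ satisfies $|W|\le\epsilon_0$, since $\delta_1(t)=(1-e^t)_+$ for $|t|\ge\epsilon_0$. Put $\mu_{\mathrm{dom}}=\mathbb EW$. By the law of large numbers, this pair certifies the level $n\mu_{\mathrm{dom}}+o(n)$.

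*Part 1.* We have

$$\lambda\ln\lambda-\lambda+1=\int_{-\infty}^0(e^t-\lambda)_+\,dt+\int_0^\infty(\lambda-e^t)_+\,dt .$$

Taking expectations under $Q$ shows that every bounded loss $L$ satisfies

$$\mathbb E_PL=\int_{-\infty}^\infty\left[H_t(P,Q)-(1-e^t)_+\right]dt.\tag{6}$$

Lemma 7 gives $D_{\lambda^3}[Y]>D_{\lambda^3}[X]$. Since $\lambda^3=6\int e^{2t}(\lambda-e^t)_+\,dt$, we have $H_t[Y]>H_t[X]$ on a set of positive measure. Now $\delta_1(t)\ge\max\{H_t[X],H_t[Y]\}$, so Equation 6 gives $\mu_{\mathrm{dom}}>\mathbb EX=\mu$.

*Part 2.* Here $Y=\epsilon_0$ with probability $\gamma$ and $Y=-\epsilon$ otherwise. For $0\le t\le\epsilon_0$,

$$H_t[Y]=\gamma(1-e^{t-\epsilon_0}),\qquad H_{-t}[Y']-(1-e^{-t})=e^{-t}H_t[Y].$$

Equation 6 gives

$$\mu_{\mathrm{dom}}\ge\gamma\int_0^{\epsilon_0}(1+e^{-t})(1-e^{t-\epsilon_0})\,dt=\gamma\epsilon_0(1-e^{-\epsilon_0}).$$

*Part 3.* In this limit $\gamma\sim\epsilon/\epsilon_0$. Hence $\mu\sim\epsilon\epsilon_0/2$ and $\mu_{\mathrm{dom}}\ge(1-o(1))\epsilon\epsilon_0$. The function $V\mapsto\mathbb E(1-e^{\epsilon'-N_V})_+$ increases strictly and continuously from $0$ to $1$, so it equals $\delta$ at a unique $V_0$. Both guarantees are non-decreasing in $n$. By Theorem 10, optimal composition permits $(1+o(1))V_0/(2\mu)$ evaluations. By Lemma 15 in Appendix A, the loss $W$ permits $(1+o(1))V_0/(2\mu_{\mathrm{dom}})$. ∎

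### 5.2 Illustration

Suppose that a steward holds the certificate of Theorem 13 with $\epsilon_0=0.1$ and $\epsilon=0.01$, so that $\gamma\approx0.0955$. For $n=100$ and $\delta=10^{-5}$, Equation 1 gives $\epsilon'\approx4.91$. The closed form in Equation 5 already gives $\epsilon'\approx1.99$.

The table compares the limiting privacy level per evaluation, for a fixed $\delta$.

| Accountant | Level per evaluation |
|---|---|
| Optimal composition of $\epsilon_0$-differential privacy | $5.00\times10^{-3}$ |
| Any dominating pair for the certificate | at least $0.909\times10^{-3}$ |
| Theorem 6 | $0.522\times10^{-3}$ |

## 6. Related Work

**Composition theorems.** Kairouz et al. (2015) find the optimal composition of one differential privacy constraint, and Murtagh and Vadhan (2016) treat unequal parameters. Ghazi and Issa (2023) add a total variation constraint. Cadir et al. (2026a,b) treat several simultaneous constraints and obtain mixtures of randomised responses. Dong et al. (2022) and Zhu et al. (2022) treat trade-off functions and dominating pairs. These results are optimal for their own classes, and for a mechanism that realises its dominating pair. Our gain concerns a steward who knows only a risk profile.

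**Refinements of differential privacy.** Tail bounds over the noise go back to Machanavajjhala et al. (2008), and tail bounds over the data to Hall et al. (2012). Meiser (2018) shows that the former are not preserved by post-processing. Dandekar et al. (2020) combine both sources of randomness, and theirs is the closest earlier work. The balanced mechanism is the extremal version of the mixture in their proof. Rényi accounting is due to Mironov (2017). Shvets (2026) finds that order two is critical in a different problem, the design of channels for estimation.

**Cost of adaptivity.** Dong et al. (2020) express the optimal composition of bounded-range mechanisms as a recursion and prove an adaptivity gap. Equation 2 follows their idea. Our contributions are the reduction to three mechanisms and the order of the gap for privacy at risk. Regehr et al. (2026) and Tran et al. (2026) study privacy filters, in which the guarantees themselves are chosen adaptively. Our profiles are fixed in advance.

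**Techniques.** Comparing sums over a cone of test functions, and then majorising a tail function within the cone, is the method of Eaton (1974), Pinelis (1994) and Bentkus (2004). Exponential tilting with a normal approximation follows Bahadur and Rao (1960), and Alghamdi et al. (2022) use it for privacy accounting. The second part of Theorem 10 uses Lindeberg's replacement argument and parallels the central limit theorem of Dong et al. (2022). Appendix C uses the representation of expected shortfall due to Rockafellar and Uryasev (2000).

## 7. Conclusion and Future Works

We determine the optimal adaptive composition of privacy at risk and show that it is stronger than every guarantee obtained from a dominating pair. For arbitrary bounded profiles, the balanced mechanism is extremal up to Rényi order two and the skewed mechanism is extremal beyond it. Their tie at order two determines the cost of adaptivity.

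We do not determine the leading constants in Theorem 11. Unbounded profiles, and adaptive composition under an average profile, also remain open.

## Appendix A. Proof of Theorem 10 (Section 4.1)

We use the Berry–Esseen theorem in the following form. Suppose that independent summands lie in $[-\epsilon_0,\epsilon_0]$ and have total variance $v>0$. Then the distribution function of their standardised sum is within $C\epsilon_0/\sqrt v$ of $\Phi$, for an absolute constant $C$.

**Lemma 14.** *Let $Z$ be a constant plus a sum of $m$ independent variables in $[-\epsilon_0,\epsilon_0]$, with $\operatorname{Var}Z\ge c_0m>0$. Fix $C_0>0$. There are positive constants $C,c,w_0$, depending only on $\epsilon_0,c_0,C_0$, such that:*

1. *$\mathbb Ee^{-\kappa|Z|}\le C/(1+\kappa\sqrt m)$ for $0\le\kappa\le C_0$.*
2. *Every interval of length $w\ge w_0$ that lies within $C_0\sqrt m$ of $\mathbb EZ$ has probability at least $cw/\sqrt m$.*

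**Proof.** By the Berry–Esseen theorem, every unit interval has probability $O(m^{-1/2})$. Summing over unit intervals gives $\mathbb Ee^{-\kappa|Z|}=O(1/(\kappa\sqrt m))$. The expectation is also at most $1$, which proves Part 1. In Part 2, the normal probability of the interval is at least $c'w/\sqrt m$. The approximation error is $O(m^{-1/2})$, which is at most half of this when $w_0$ is large. ∎

Put

$$h(z)=(1-e^{-z})_+,\qquad\psi(z)=h(z)+\tfrac13\min\{e^z,e^{-2z}\}.$$

By Corollary 9, $\delta_n(t)$ lies between $\mathbb Eh(S-t)$ and $\mathbb E\psi(S-t)$. Both $h$ and $\psi$ are within $e^{-|z|}$ of $\mathbf 1\{z>0\}$. Lemma 14 and the Berry–Esseen theorem give, uniformly in $t$,

$$\delta_n(t)=\Phi\left(\frac{n\mu-t}{\sigma\sqrt n}\right)+O(n^{-1/2}).$$

Inverting this relation proves Part 1 of Theorem 10. Part 2 is the first statement of the next lemma.

**Lemma 15.** *Let $\epsilon_0\to0$. If $2n\mu\to V\in(0,\infty)$, then $\delta_n(t)\to\mathbb Eh(N_V-t)$. The same limit holds for $H_t$ of a sum of $n$ independent copies of any loss $W$ with $|W|\le\epsilon_0$ and $2n\mathbb EW\to V$.*

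**Proof.** Put $\Psi_w(z)=\mathbb Eh(z+N_w)$. Then $\partial_w\Psi_w=(\Psi_w'+\Psi_w'')/2$. This is positive, because $h'+h''$ is the unit mass at zero. Fix $\eta>0$. For $w\ge\eta$, the first four derivatives of $\Psi_w$ are bounded by a constant depending on $\eta$.

A loss with $|L|\le\epsilon_0\le1$ satisfies $\mathbb Ee^{-L}=1$, so $\mathbb EL=\frac12\mathbb EL^2\,(1+O(\epsilon_0))$. Put $v=\mathbb EL^2\le\epsilon_0^2$. Taylor's formula gives, uniformly in $z$ and $w\ge\eta$,

$$\mathbb E\Psi_w(z+L)=\Psi_w(z)+v\,\partial_w\Psi_w(z)+O_\eta(\epsilon_0v)=\Psi_{w+v}(z)+O_\eta(\epsilon_0v).$$

Apply this conditionally from the last round to the first, starting at $w=\eta$. For independent copies of $W$, the expectation of $\Psi_\eta$ at the total loss minus $t$ tends to $\Psi_{\eta+V}(-t)$.

In an adaptive composition, each conditional second moment is at most $\mathbb ER^2$, and $n\mathbb ER^2\to V$. Since $\Psi_w$ increases in $w$, the same limit is an upper bound, uniformly over compositions. It is attained by $W=X$.

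Finally, $h$ is $1$-Lipschitz, so $|\Psi_{w+\eta}-\Psi_w|\le\mathbb E|N_\eta|$ for all $w\ge0$. Let $\eta\to0$. ∎

## Appendix B. Proof of Theorem 11 (Section 4.1)

We may take $\epsilon_0=r_{\max}$. All constants depend only on $R$ and $\bar s$, and $\theta\le\theta(\bar s)<\infty$. For bounded $n$, all the quantities in the theorem lie between positive constants, because $H_{n\bar s}[S]>0$. We therefore assume that $n$ is large. We keep $h$ and $\psi$ from Appendix A.

**Tilting.** For a given composition, let $K_i(\theta)=\ln\mathbb E_P[e^{\theta L_i}\mid\text{past}]$. Lemma 7 gives $K_i(\theta)\le K(\theta)$. Define the tilted law $P_\theta$ by multiplying each conditional law by $e^{\theta L_i-K_i(\theta)}$. Put

$$Z=L-ns,\qquad\Gamma=\sum_i\left(K(\theta)-K_i(\theta)\right)\ge0 .$$

For every function $g\ge0$,

$$\mathbb E_Pg(Z)=e^{-nI(s)}\,\mathbb E_\theta\left[e^{-\Gamma-\theta Z}g(Z)\right].\tag{7}$$

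The choice $g=h$ gives $H_{ns}$. Tilting changes each conditional density by a factor in $[e^{-2\theta\epsilon_0},e^{2\theta\epsilon_0}]$. It therefore changes each conditional variance by at most a constant factor.

**Adaptive upper bound.** Suppose that $\theta\le1$. Apply Equation 7 to the balanced composition, for which $\Gamma=0$, with $g=\psi$. Since $\psi(z)\le\min\{1,e^z\}$, we have

$$e^{-\theta z}\psi(z)\le e^{-\min\{\theta,1-\theta\}|z|}.$$

Part 2 of Corollary 9 and Lemma 14 give the bound.

Suppose that $\theta\ge1$. Use the skewed composition, for which $\Gamma=0$, with $g(z)=\frac12e^z\mathbf 1\{z>-\ln2\}$. Now $e^{-\theta z}g(z)\le Ce^{-(\theta-1)|z|}$. Part 3 of Corollary 9 and Lemma 14 give the bound.

**Non-adaptive upper bound.** For $\theta\le1/2$, the adaptive bound suffices. Let $\theta>1/2$, so that $K(\theta)\ge K(1/2)>0$. The numbers $K_i(\theta)$ are now deterministic, and $e^{-\theta z}h(z)\le e^{-\theta|z|}$.

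If at least $n/2$ rounds have $K_i(\theta)\le K(\theta)/2$, then $\Gamma\ge nK(1/2)/4$, and Equation 7 gives the bound. Otherwise at least $n/2$ rounds have $K_i(\theta)\ge K(1/2)/2$. Since $\mathbb Ee^{-L_i}=1$ and $L_i$ is bounded,

$$K_i(\theta)=\ln\mathbb Ee^{\theta(L_i-\mathbb EL_i)}+\theta\ln\mathbb Ee^{-(L_i-\mathbb EL_i)}\le C\operatorname{Var}L_i .$$

Hence the tilted variance of $Z$ is at least $cn$, and Lemma 14 gives the bound.

**Non-adaptive lower bound.** Call a fixed sequence of $m$ balanced or skewed rounds *centred* if each round has $K_i(\theta)=K(\theta)$ and the tilted mean of the total loss is within $2\epsilon_0$ of $ms$. Such a sequence always exists:

- If $s\le s_-$, use $X$ throughout, since $K_X'(\theta)=s$.
- If $s\ge s_+$, use $Y$ throughout, since $K_Y'(\theta)=s$.
- Otherwise $\theta=1$. Use $Y$ in $\lfloor m(s-s_-)/(s_+-s_-)\rfloor$ rounds and $X$ in the others.

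Take a centred sequence of length $n$. Let $w_0$ be given by Lemma 14 with $C_0=2$, and put $w=\max\{w_0,\min\{\sqrt n,1/\theta\}\}$. For large $n$, that lemma gives $P_\theta(1\le Z\le1+w)\ge cw/\sqrt n$. On this event $e^{-\theta Z}h(Z)$ is bounded below, because $\theta w$ is bounded. Equation 7 gives

$$\delta_n^{\mathrm{na}}(ns)\ge ce^{-nI(s)}\min\{1,1/(\theta\sqrt n)\}.$$

**Adaptive lower bound.** If $|\theta-1|$ exceeds a fixed positive constant, then $\min\{\theta,|\theta-1|\}\ge c\theta$, and the non-adaptive lower bound suffices. We may therefore assume that $|\theta-1|$ is below any constant we choose. Since $s_-<s_+$, we may assume that

$$K_Y'(\theta)-K_X'(\theta)\ge2d,\qquad\text{where }d=(s_+-s_-)/4 .$$

We may also assume that

$$k=\left\lfloor\min\{\sqrt n,1/|\theta-1|\}\right\rfloor$$

exceeds any fixed constant. Put $\bar m=(K_X'(\theta)+K_Y'(\theta))/2$.

Use a centred sequence for the first $n-k$ rounds. For $0\le j\le k$, and a constant $z_0$ chosen below, define

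$$\xi_j=\sum_{i\le n-k+j}L_i+(k-j)\bar m-ns-z_0 .$$

In round $n-k+j+1$, for $j<k$, use $Y$ if $\xi_j<0$ and $X$ otherwise. The functions $K_X$ and $K_Y$ are $\epsilon_0$-Lipschitz and agree at $1$. Hence $\Gamma\le2\epsilon_0k|\theta-1|\le2\epsilon_0$.

Under $P_\theta$, the increment $\xi_{j+1}-\xi_j$ has absolute value at most $2\epsilon_0$ and lies in an interval of length $2\epsilon_0$. Its conditional mean is at least $d$ if $\xi_j<0$, and at most $-d$ otherwise. Put $\beta=d/\epsilon_0^2$.

If $|\xi_j|\ge2\epsilon_0$, the next step cannot cross zero. Hoeffding's lemma then bounds the conditional expectation of $e^{\beta(|\xi_{j+1}|-|\xi_j|)}$ by $e^{-\beta d+\beta^2\epsilon_0^2/2}=e^{-\beta d/2}$. If $|\xi_j|<2\epsilon_0$, then $|\xi_{j+1}|\le4\epsilon_0$. In both cases,

$$\mathbb E_\theta\left[e^{\beta|\xi_{j+1}|}\mid\text{past}\right]\le e^{-\beta d/2}e^{\beta|\xi_j|}+e^{4\beta\epsilon_0}.$$

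On the event $|\xi_0|\le kd/2$, iteration gives

$$\mathbb E_\theta\left[e^{\beta|\xi_k|}\mid\xi_0\right]\le C_1:=1+\frac{e^{4\beta\epsilon_0}}{1-e^{-\beta d/2}} .$$

Choose $z_0=1+\beta^{-1}\ln(2C_1)$. By Markov's inequality, $Z=\xi_k+z_0$ then lies in $[1,2z_0-1]$ with conditional probability at least $1/2$.

Finally, $\xi_0$ is a constant plus a sum of $n-k$ independent terms. Its tilted mean is $k(\bar m-s)+O(1)=O(\sqrt n)$, and $k\le\sqrt n$. Since $k$ is large, Lemma 14 gives $P_\theta(|\xi_0|\le kd/2)\ge ck/\sqrt n$. Equation 7 now yields

$$\delta_n(ns)\ge ce^{-nI(s)}\frac k{\sqrt n}\ge\frac{c'e^{-nI(s)}}{1+\sqrt n\,|\theta-1|}.$$

This completes the proof of Theorem 11. ∎

## Appendix C. Proof of Theorem 12 (Section 4.2)

Let $g$ be non-decreasing on $[0,\epsilon_0]$, and let $\zeta\ge0$ be stochastically smaller than $R$. For every event $E$ of probability $p>0$,

$$\mathbb E[g(\zeta);E]\le\int_{1-p}^1g(\rho(u))\,du.\tag{8}$$

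For $p=1$ this is the stochastic order. For $p<1$, take expectations in $g(\zeta)\mathbf 1_E\le c\mathbf 1_E+(g(\zeta)-c)_+$ with $c=g(\rho(1-p))$.

**Upper bound.** Take $f(\lambda)=\lambda\ln\lambda$. Its chords have $A(r)=r\coth r$ and $B(r)=-r/\sinh r$. Both functions are non-decreasing, and their sum is $r\tanh(r/2)$.

Let $m(\omega)=\mathbb E[L\mid\omega]\ge0$, and let $E=\{m(\omega)>n\,\mathrm{ES}_\delta\}$ have probability $p$. Suppose that $p\ge\delta$. By the symmetry of the law of $\omega$, each $|L_i|$ is stochastically smaller than $R$, whether the output is drawn on $x$ or on $y$. The event $E$ has probability $p$ in both cases.

Apply Equation 3 to each round, conditionally on $\omega$. Then apply Equation 8 to $A$ and to $B$. Since $\mathrm{ES}_p$ is non-increasing in $p$, we obtain

$$\mathbb E[m(\omega);E]\le np\,\mathrm{ES}_p\le np\,\mathrm{ES}_\delta .$$

This contradicts the definition of $E$. Hence $p<\delta$.

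Given $\omega$, the losses are independent and lie in $[-\epsilon_0,\epsilon_0]$. By Hoeffding's inequality, $|L-m(\omega)|\le\epsilon_0\sqrt{2n\ln(2/\eta)}$ except with probability $\eta$. This proves the first statement. Apply it with $\delta-\eta$ in place of $\delta$, and let $n\to\infty$ and then $\eta\to0$. By continuity of $\mathrm{ES}_\delta$, we get $\limsup_n\bar\epsilon_n(\delta)/n\le\mathrm{ES}_\delta$.

**Lower bound.** Fix $p\in(\delta,1)$. Take the four datasets $(0,0)$, $(0,1)$, $(2,2)$ and $(2,3)$. They form two disjoint neighbouring pairs. Draw the first pair with probability $p$ and the second otherwise, each in a uniformly random order.

On the first pair, use the balanced mechanism for $R$ conditioned on $U>1-p$. On the second, use the balanced mechanism for $R$ conditioned on $U\le1-p$. This mechanism has average profile $R$.

On the first pair, $L/n\to\mathrm{ES}_p$ by the law of large numbers. Since $p>\delta$, it follows that $\liminf_n\bar\epsilon_n(\delta)/n\ge\mathrm{ES}_p$. Letting $p\downarrow\delta$ completes the proof of Theorem 12. ∎
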